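# Lower Bounds on the Number of Query Rounds for PAC-Learning Monotone DNF

Claude

*Autonomous unpublished manuscript*

## Abstract

Bshouty's parallel version of the monotone theory PAC-learns polynomial size monotone DNF, to inverse polynomial error, with $O(\log n)$ rounds of membership queries. We show that this number can be improved at most polynomially, assuming that there is a pseudorandom generator with constant locality and polynomial stretch. Under this assumption, every polynomial time algorithm that learns $n$-term monotone DNF to error $1/n$ under every distribution needs $\Omega(\sqrt{\log n/\log\log n})$ rounds, whatever circuit it outputs. Under the same assumption, weak learning needs $\Omega(\log\log n/\log\log\log n)$ rounds.

We then show, with no assumption, that the one-sided learning task behind Bshouty's algorithm needs $\Omega(\log n/\log\log n)$ rounds of polynomially many queries. Finally, our first bound uses distributions on points with a constant number of zeros, and for such distributions we show that it is tight up to a factor $O(\sqrt{\log\log n})$.

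## 1 Introduction

Monotone DNF is one of the first classes that was shown to be PAC-learnable with membership queries [V84]. Valiant's algorithm turns off the bits of a positive example one at a time, and each query depends on the previous answer. We ask how much of this interaction a polynomial time learner needs.

Bshouty [Bs95] showed that most of it can be removed. He adapted the monotone theory [Bs93] to the PAC-model and reduced learning to one task: find a hypothesis that implies the monotone extension of the target and misses positive points of probability at most $\eta$. His procedure repeatedly merges pairs of positive examples along a matching, and uses $O(\log(n/\eta))$ rounds of queries. It yields parallel algorithms for decision trees and for classes with a known monotone basis. The simplest class of the second kind is monotone DNF.

Lower bounds on rounds are known for *exact* learning. Bshouty and Cleve [BC92] proved them for several classes of formulas, and [Bs95] proves an $\Omega(n/\log n)$ bound for decision trees. Balkanski, Hanguir and Wang [BHW22] showed that identifying a read-once monotone DNF from polynomially many membership queries takes $\Omega(\log\log n)$ rounds. These arguments are information theoretic. They cannot extend to the PAC-model, where a learner with unlimited time needs no queries [BEHW87]. In that model, the conditional hardness of DNF [DS16, DV21] and the reduction in [KLPV87] show that zero rounds are not enough. We know of no published result that excludes a constant number of rounds.

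In this paper we assume a pseudorandom generator with constant locality and polynomial stretch. We show that a polynomial time learner for $n$-term monotone DNF then needs
$$\Omega\left(\sqrt{\frac{\log(1/\epsilon)}{\log\log n}}\right)$$
rounds to reach error $\epsilon$, for $1/n\le\epsilon\le1/16$. The hidden constant depends on the generator and on the exponent of the running time. The learner may know the distribution, compute sequentially between rounds and output any circuit. For $\epsilon=1/n$, the number of rounds needed is therefore $(\log n)^{\Theta(1)}$. Under the same assumption we show that even weak learning needs an unbounded number of rounds.

We also show, unconditionally, that the number of rounds in Bshouty's matching procedure is optimal up to a factor $O(\log\log n)$. Our targets need not have small CNF, so none of these bounds is claimed for decision trees or CDNF.

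The main proof has two parts. We first build a very small monotone DNF whose values on points with few zeros reveal only the truth table of a pseudorandom function. We then place independent copies of it on a hidden chain of shrinking sets of variables. A round of queries may expose one copy completely. But the next copy hides the rest of the chain from the examples, and it rejects the queries that are large enough to reach further.

Several ingredients come from earlier work. The pseudorandom function is a constant depth version of the tree of [GGM86]; see [AR16] for related constructions from local functions. Angluin and Kharitonov [AK95] made queries useless by letting a DNF check a computation recorded in the example. Our hashing is color-coding [AYZ95], and its use here was suggested by Lin's reduction for set cover [L19]. Random layers that are uncovered one per round go back to Karp, Upfal and Wigderson [KUW88].

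Section 2 gives the model and the assumption. Section 3 constructs the small formula and section 4 proves the main bound. Sections 5 and 6 treat weak learning and Bshouty's one-sided task. Section 7 gives a nearly matching algorithm for the distributions used in section 4.

## 2 The Model

Let $V$ be a set of $n$ variables. **We identify an assignment with the set $Q\subseteq V$ of its zeros.** A monotone term $T\subseteq V$ is true at $Q$ if and only if $Q\subseteq V\setminus T$. We call $V\setminus T$ the *container* of the term. So a monotone DNF of size $t$ is a list of $t$ containers, and its value at $Q$ is 1 if and only if one of them contains $Q$. A conjunction of monotone DNFs is a monotone DNF whose size is at most the product of their sizes.

An *$r$-round learner* receives independent examples $(Q,f(Q))$, with $Q$ drawn from a distribution $D$. It then asks $r$ batches of membership queries. Each batch may depend on the examples and on all earlier answers. Finally it outputs a circuit $h$. It *learns to error $\epsilon$* if $\Pr_D[h\ne f]\le\epsilon$ with probability at least $2/3$. Drawing all examples at the start loses no generality. We clock the learner, so that it keeps to its resource bounds whatever answers it receives. A learner with running time $S$ has at most $2^{S+1}$ possible outputs.

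Logarithms are to base 2. A quantity is *negligible* if it is $m^{-\omega(1)}$, where $m$ is the seed length below.

**Assumption A.** There are constants $q$ and $\gamma>0$ and functions $G:\{0,1\}^m\to\{0,1\}^{\lceil m^{1+\gamma}\rceil}$, one for each $m$, such that each output bit depends on at most $q$ input bits, and every polynomial size circuit family has negligible advantage in distinguishing $G(z)$, for uniform $z$, from a uniform string.

This is the usual assumption of a polynomial stretch generator in $NC^0$ [IKOS08, JLS21]. The main candidates are based on Goldreich's function [G00]. By composing a constant number of generators and increasing $q$, we may assume that $G$ has exactly $m^2$ output bits.

## 3 A Monotone DNF That Hides a Seed

Throughout this section $a\ge1$ is a constant integer and $m$ is sufficiently large.

### 3.1 The Codewords

Split $G(z)$ into blocks $G^1(z),\ldots,G^m(z)$ of $m$ bits each. Bit $p$ of block $b$ has the form
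$$G^b(z)[p]=P_{p,b}\big(z[\Gamma_1(p,b)],\ldots,z[\Gamma_q(p,b)]\big)$$
for some predicate $P_{p,b}$ and positions $\Gamma_i(p,b)\in[m]$. For $w=(e,b_1,\ldots,b_a)\in[m]^{a+1}$ define
$$F_z(w)=(G^{b_1}\circ\cdots\circ G^{b_a})(z)[e].$$

**Lemma 1.** Under Assumption A, polynomial size circuits have negligible advantage in distinguishing the truth tables of $F_z$, for up to $m$ independent uniform seeds $z$, from independent uniform tables.

**Proof.** The tables are the leaves of a forest of depth $a$, in which each internal node applies $G$ to its string and gives one block to each child. There are polynomially many internal nodes. Replace their outputs by uniform strings one at a time, parents before children. At each replacement the input of the node is uniform and is used nowhere else. So each replacement changes the acceptance probability negligibly. $\Box$

Consider the complete $q$-ary tree of depth $a$, and let $d$ be its number of nodes. Note that $d$ is a constant. Our variables are the tuples $(v,e,p,b)$, where $v$ is a node and $e,p,b\in[m]$. Thus $n=dm^3$.

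**Definition 1.** Let $w=(e,b_1,\ldots,b_a)$ and put $b_{a+1}=e$. Give the root the position $e$. If a node $v$ of depth $j<a$ has position $p_v$, give its $i$-th child the position $\Gamma_i(p_v,b_{j+1})$. The *codeword* of $w$ is
$$Z(w)=\{(v,e,p_v,b_{depth(v)+1}) : v\text{ is a node}\}.$$
We write $D_m$ for the uniform distribution on the $m^{a+1}$ codewords.

Each codeword has $d$ elements, and codewords with different $e$ are disjoint.

The *names* of a variable $(v,e,p,b)$ are the $q'=q+3$ numbers
$$e,\ p,\ b,\ \Gamma_1(p,b),\ldots,\Gamma_q(p,b).$$
Let $N(Q)\subseteq[m]$ be the set of names of the variables in $Q$. Then $|N(Q)|\le q'|Q|$ and $|Q|\le d|N(Q)|^3$.

We will use two facts that follow directly from the definitions.

**(F1)** A set with one variable for each node is a codeword if and only if its names satisfy the following *equalities*. All the $e$'s are equal. The $p$ of the root and the $b$'s of the leaves equal $e$. Nodes of the same depth have the same $b$. The $p$ of the $i$-th child of a node equals the name $\Gamma_i(p,b)$ of that node.

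**(F2)** In $Z(w)$, put the bit $z[p]$ at each leaf and the gate $P_{p,b}$ at each internal node. The resulting formula evaluates to $F_z(w)$.

### 3.2 The Formula

Let $k$ be an integer with $d\le k\le\log m$. Let $\Phi$ be a list of $L=\lceil\log^3m\rceil$ functions from $[m]$ to $[H]$, where $H=(q'k)^2$.

**Definition 2.** The list $\Phi$ is *perfect* if every set of at most $q'k$ names is mapped injectively by some $\varphi\in\Phi$. A set $R\subseteq V$ is *$\Phi$-narrow* if $|\varphi(N(R))|\le q'k$ for some $\varphi\in\Phi$.

**Lemma 2.** Choose the functions in $\Phi$ uniformly and independently.

1. The probability that $\Phi$ is not perfect is negligible.
2. For a fixed $R$ with $|R|>\log^7m$, the probability that $R$ is $\Phi$-narrow is negligible.

**Proof.** A random function is injective on a fixed set of at most $q'k$ names with probability at least $1/2$. So the first probability is at most $(m+1)^{q'k}2^{-L}$.

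In (2) we have $|N(R)|\ge\log^2m$. A union bound over $\varphi$ and over the sets of $q'k$ values gives probability at most
$$L\,H^{q'k}(q'k/H)^{\log^2m}\le 2^{O(\log m\log\log m)-\log^2m}.\qquad\Box$$

The next lemma is the main tool. The size of its formula has no factor polynomial in $m$, and this will let us take the conjunction of many copies.

**Lemma 3.** There is a constant $\beta=\beta(a,q)\ge1$ with the following property. Let $W'\subseteq W\subseteq V$ and let $z$ be a seed. Call $Z(w)$ *forbidden* if
$$Z(w)\subseteq W,\qquad Z(w)\not\subseteq W',\qquad F_z(w)=0.$$
There is a monotone DNF $g=g[z,W,W',\Phi]$ of size at most $Lk^{\beta k}$ such that for every $Q\subseteq V$:

1. If $Q$ contains a forbidden codeword then $g(Q)=0$.
2. If $\Phi$ is perfect, $|Q\cap W|\le k$ and $Q$ contains no forbidden codeword, then $g(Q)=1$.
3. If $g(Q)=1$ then $Q\cap W$ is $\Phi$-narrow.

**Proof.** For $\varphi\in\Phi$, the *$\varphi$-type* of a variable $x=(v,e,p,b)$ consists of

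- the node $v$, the predicate $P_{p,b}$ and the bit $z[p]$;
- a flag that says whether $x\in W'$;
- the sequence of the images under $\varphi$ of the names of $x$.

There are $O(H^{q'})$ possible types. This is at most $k^\beta-1$ for a suitable $\beta$.

A *forbidden pattern* is a set of $d$ types, one for each node, with three properties: the hashed names satisfy the equalities of (F1), the formula of (F2) evaluates to 0, and some flag says "not in $W'$".

For each $\varphi\in\Phi$ and each set $S$ of at most $k$ types that includes no forbidden pattern, give $g$ the container
$$I_{\varphi,S}=(V\setminus W)\cup\{x\in W:\text{the }\varphi\text{-type of }x\text{ is in }S\}.$$
There are at most $Lk^{\beta k}$ containers.

Hashing preserves equalities. So for every $\varphi$ the types of a forbidden codeword form a forbidden pattern, and no container includes the codeword. This proves (1).

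For (2), choose $\varphi$ that is injective on $N(Q\cap W)$, and let $S$ be the set of $\varphi$-types of $Q\cap W$. Suppose $S$ includes a forbidden pattern. For each type in the pattern choose a variable in $Q\cap W$ of that type. By injectivity, the names of these variables satisfy (F1). They therefore form a codeword, and by (F2) and the flags it is forbidden. This is a contradiction. Hence $I_{\varphi,S}$ is a container, and it contains $Q$.

For (3), if $Q\subseteq I_{\varphi,S}$ then $Q\cap W$ has at most $k$ types, and each type lists $q'$ hashed names. $\Box$

## 4 Lower Bound for PAC-Learning

Fix an integer $C\ge1$ and put $a=9C+3$. This determines $d$ and $\beta$. Let $c=(32a\beta d)^{-1/2}$ and $1/n\le\epsilon\le1/16$. Consider a learner with running time $n^C$ and
$$r\le c\sqrt{\log(1/\epsilon)/\log\log n}$$
rounds. Set
$$\ell=r+1,\qquad \lambda=\log\log m,\qquad k=\left\lfloor\frac{\log m}{2\beta\ell\lambda}\right\rfloor,\qquad K=(\log m)^{4a\beta\ell}.$$
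Since $\ell=O(\sqrt{\log m})$, we have $d\le k\le\log m$ for large $m$.

We choose a random target. Let $W_1=V$. For $j<\ell$, obtain $W_{j+1}$ by keeping each element of $W_j$ independently with probability $1/K$. Let $W_{\ell+1}=\emptyset$. Choose independent uniform seeds $z_j$ and lists $\Phi_j$, and define
$$g_j=g[z_j,W_j,W_{j+1},\Phi_j],\qquad f=g_1\wedge\cdots\wedge g_\ell.$$
The logarithm of the size of $f$ is at most
$$\ell(\log L+\beta k\log k)\le4\ell\lambda+\tfrac12\log m\le\log n.$$
So $f$ always has at most $n$ terms.

The *level* of a codeword $Z(w)$ is the largest $j$ with $Z(w)\subseteq W_j$. Its *label* is $F_{z_j}(w)$ for this $j$. The codewords forbidden for $g_j$ are exactly those of level $j$ and label 0. Define
$$y(Q)=\begin{cases}0&\text{if }Q\text{ contains a codeword with label }0,\\1&\text{otherwise.}\end{cases}$$
By lemma 3(1) we have $f\Rightarrow y$. If all the lists are perfect, then by lemma 3(2) we also have $f=y$ on the codewords.

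**Definition 3.** In the *ideal run* of the learner, the examples are drawn from $D_m$ and labelled by $y$, and a query $Q$ in round $j$ is answered by
$$g_1(Q)\wedge\cdots\wedge g_j(Q)\wedge y(Q).$$
For $j\le r$, let $E_j$ be the event that round $j$ of the ideal run contains a query $Q$ such that
$$Q\cap W_j\text{ is }\Phi_j\text{-narrow}\quad\text{and}\quad|Q\cap W_{j+1}|>k.$$
Let $E_\ell$ be the event that the output $h$ of the ideal run satisfies $\Pr_{D_m}[h\ne y]\le\epsilon$.

We couple the ideal run with the real run on $f$ by using the same coins and the same example points.

**Lemma 4.** If all the lists are perfect and none of $E_1,\ldots,E_r$ occurs, then the two runs are identical.

**Proof.** The examples have the same labels. Let $Q$ be a query in round $j$ of the ideal run. If $g_j(Q)=0$ or $y(Q)=0$, then both $f(Q)$ and the ideal answer are 0.

Otherwise $Q\cap W_j$ is $\Phi_j$-narrow by lemma 3(3). Since $E_j$ does not occur, $|Q\cap W_i|\le k$ for every $i>j$. Since $y(Q)=1$, lemma 3(2) gives $g_i(Q)=1$ for every $i>j$. So the ideal answer is again $f(Q)$. $\Box$

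For $1\le j\le\ell$, let *experiment $j$* be the ideal run with the tables of $F_{z_j},\ldots,F_{z_\ell}$ replaced by independent uniform tables. We stop it when the queries of round $j$ have been chosen or, if $j=\ell$, when $h$ has been output. This is well defined, because the answers given until then use only $y$ and $g_1,\ldots,g_{j-1}$.

**Lemma 5.** Under Assumption A, the probabilities of $E_j$ in the ideal run and in experiment $j$ differ negligibly.

**Proof.** Fix all random choices other than $z_j,\ldots,z_\ell$. A circuit that is given the $\ell-j+1$ tables can compute all $m^{a+1}$ labels, and hence $y$. It can then run the learner to the stopping point and decide $E_j$. For $j\le r$ this test uses only $W_j$, $W_{j+1}$ and $\Phi_j$, and does not use $g_j$. For $j=\ell$ it evaluates $h$ on all codewords.

The size of the circuit is bounded by one polynomial in $m$, for all $j$ and all the fixed choices. Apply lemma 1 and average over these choices. $\Box$

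**Lemma 6.** For $j\le r$, the probability of $E_j$ in experiment $j$ is at most $n^Cm^{-a}$.

**Proof.** Condition on $W_1,\ldots,W_j$ and on $z_i,\Phi_i$ for $i<j$. This fixes $g_1,\ldots,g_{j-1}$ and the labels of the codewords that are not contained in $W_j$. The other labels are independent uniform bits, whatever $W_{j+1},\ldots,W_\ell$ are. Hence the queries of round $j$ are independent of $(\Phi_j,W_{j+1})$.

Fix one such query $Q$. If $|Q\cap W_j|>\log^7m$, then by lemma 2 the set $Q\cap W_j$ is $\Phi_j$-narrow with probability at most $m^{-a}$. Otherwise
$$\Pr[\,|Q\cap W_{j+1}|>k\,]\le\left(\frac{\log^7m}{K}\right)^{k+1}\le K^{-(k+1)/2}\le m^{-a},$$
because $\log K=4a\beta\ell\lambda$ and $k+1\ge\log m/(2\beta\ell\lambda)$. There are at most $n^C$ queries. $\Box$

**Lemma 7.** The probability of $E_\ell$ in experiment $\ell$ is $o(1)$.

**Proof.** A codeword has level $\ell$ with probability $\theta=K^{-dr}$. Since $r(r+1)\le2r^2$ and $\lambda\le\log\log n$,
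$$\log(1/\theta)=4a\beta d\lambda\,r(r+1)\le8a\beta dc^2\log(1/\epsilon)=\tfrac14\log(1/\epsilon).$$
Thus $\theta\ge\epsilon^{1/4}\ge n^{-1/4}$, and $\theta m\to\infty$.

Codewords with different $e$ are disjoint. So the fraction of codewords of level $\ell$ is an average of $m$ independent random variables in $[0,1]$, each of mean $\theta$. By Chebyshev's inequality it is at least $\theta/2$, except with probability at most $4/(\theta m)=o(1)$.

Fix sets $W_j$ for which this holds. There are at least $m^a$ codewords of level $\ell$, and their labels are independent uniform bits. By Hoeffding's inequality, the probability that *some* possible output of the learner errs on at most a quarter of them is at most
$$2^{n^C+1}\exp(-m^a/8)=o(1).$$
Otherwise the error of $h$ exceeds $\theta/8\ge\epsilon^{1/4}/8\ge\epsilon$, where we used $\epsilon\le1/16$. $\Box$

Together these lemmas give the main result.

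**Theorem 8.** Suppose Assumption A holds. For every $C$ there are constants $c>0$ and $d$ such that the following is true for all large $n=dm^3$ and all $1/n\le\epsilon\le1/16$. No algorithm with running time $n^C$ and at most
$$c\sqrt{\frac{\log(1/\epsilon)}{\log\log n}}$$
rounds learns $n$-term monotone DNF to error $\epsilon$ under $D_m$. The distribution $D_m$ does not depend on the target, and its points have exactly $d$ zeros.

**Proof.** Suppose the real run outputs a hypothesis of error at most $\epsilon$. By lemma 4, either some list is not perfect or one of $E_1,\ldots,E_\ell$ occurs. By lemmas 2, 5, 6 and 7, this has probability at most $rn^Cm^{-a}+o(1)=o(1)$. So there is a target on which the learner succeeds with probability $o(1)$. $\Box$

An algorithm whose time is polynomial in $n$, the size of the target and $1/\epsilon$ runs in time $n^C$, for some $C$, when the size is $n$ and $\epsilon=1/n$. We obtain the following.

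**Corollary 9.** Under Assumption A, every polynomial time algorithm that PAC-learns monotone DNF under every distribution uses $\Omega(\sqrt{\log n/\log\log n})$ rounds for size $n$ and error $1/n$, for infinitely many $n$.

## 5 Lower Bound for Weak Learning

Theorem 8 is useful only for small $\epsilon$, because the last level has small probability. For weak learning we use one copy of the formula of lemma 3, together with a random filter that keeps the useful queries small.

**Lemma 10.** Fix $C$ and let $\alpha=C+3$. Let $\sigma\ge1$, $B\ge\alpha$ and $1\le r\le\log n$ be integers, and let $J=\lceil n^{\alpha/B}\log^2n\rceil$. There are random monotone DNFs $A_1,\ldots,A_r$ of size $J$ such that $A=\bigwedge_jA_j$ has the following properties.

1. Each fixed $Q$ with $|Q|\le\sigma$ has $A(Q)=1$ with probability $1-n^{-\omega(1)}$.
2. Fix a boolean function $g$, a distribution on sets of size at most $\sigma$, and an $r$-round learner that uses at most $n^C$ examples and queries. With probability $1-o(1)$, uniformly in $g$, its run on $A\wedge g$ is identical to the following *truncated run*. The examples are labelled by $g$. In round $j$, a query $Q$ is answered by 0 if $|Q|>\sigma B^j$, and by $(A_1\wedge\cdots\wedge A_j\wedge g)(Q)$ otherwise.

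In particular, the truncated run evaluates $g$ only on sets of size at most $\sigma B^r$.

**Proof.** Let $k_j=\sigma B^j$. Choose all containers independently. Each container of $A_j$ includes each variable independently with probability $n^{-\alpha/k_j}$. For a fixed $Q$,
$$|Q|\le k_{j-1}\ \Longrightarrow\ \Pr[A_j(Q)=0]\le(1-n^{-\alpha/B})^J\le\exp(-\log^2n),$$
$$|Q|>k_j\ \Longrightarrow\ \Pr[A_j(Q)=1]\le Jn^{-\alpha}\le n^{-C-1}.$$
The first line proves (1), and it also takes care of the examples in (2).

In the truncated run, a query $Q$ of round $j$ is independent of $A_j,\ldots,A_r$. Its answer can differ from $(A\wedge g)(Q)$ in only two ways. Either $|Q|>k_j$ and $A_j(Q)=1$, or $|Q|\le k_j$ and $A_i(Q)=0$ for some $i>j$. A union bound over the queries proves (2). $\Box$

**Theorem 11.** Suppose Assumption A holds. For every $C$ there are infinitely many $n$ for which no algorithm with running time $n^C$ and
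$$r=\left\lfloor\frac{\log\log n}{3\log\log\log n}\right\rfloor$$
rounds learns $n$-term monotone DNF to error $\frac12-n^{-C}$ under every distribution.

**Proof.** We may assume that $C$ is a positive integer. Take $a=9C+3$, $n=dm^3$, $k=\lfloor\sqrt{\log m}\rfloor$ and the distribution $D_m$. Let $g=g[z,V,\emptyset,\Phi]$ for random $z$ and $\Phi$. Its size is $n^{o(1)}$. Apply lemma 10 with $\sigma=d$ and $B=2\alpha r$. Then
$$J^r=n^{1/2+o(1)}\qquad\text{and}\qquad dB^r\le(\log n)^{1/3+o(1)}\le k.$$
So $f=A\wedge g$ has at most $n$ terms.

With probability $1-o(1)$, the list $\Phi$ is perfect, $A$ is 1 on all codewords, and the real run equals the truncated run. In that case $f(Z(w))=F_z(w)$ for all $w$. Moreover, by lemma 3, on every set $Q$ on which $g$ is evaluated we have $g(Q)=0$ if and only if $Q$ contains some $Z(w)$ with $F_z(w)=0$.

A polynomial size circuit that is given the table of $F_z$ can carry out the truncated run with this rule in place of $g$, and compare the output with the table. By lemma 1, replacing the table by a uniform one changes the probability of success negligibly. For a uniform table, Hoeffding's inequality bounds the probability that some possible output has error at most $\frac12-n^{-C}$ by
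$$2^{n^C+1}\exp(-2n^{-2C}m^{a+1})=o(1).\qquad\Box$$

## 6 Lower Bound for Learning $h\in\mathcal M^{D,\eta}(f)$

For monotone $f$, the set $\mathcal M^{D,\eta}(f)$ of [Bs95] consists of the functions $h$ with
$$h\Rightarrow f\qquad\text{and}\qquad\Pr_D[f=1,\ h=0]\le\eta.$$
For constant $\eta$, the procedure in section 4 of [Bs95] finds such an $h$ in $O(\log n)$ rounds. Since $h\Rightarrow f$ must hold at every point, here we can prove a lower bound with no assumption.

**Theorem 12.** For every $C$ and all large $n$ there is a distribution $D$ with the following property. No algorithm with unlimited time, at most $n^C$ examples and queries, and
$$r=\left\lfloor\frac{\log n}{3\log\log n}\right\rfloor$$
rounds outputs an $h\in\mathcal M^{D,1/2}(f)$ with probability at least $2/3$ for every $n$-term monotone DNF $f$.

**Proof.** Let $\sigma=\lceil\log^2n\rceil$, and let $D$ be the distribution of the set formed by $\sigma$ independent uniform variables. Draw $R$ from $D$, and let $g(Q)=0$ if and only if $R\subseteq Q$. This is the disjunction of the variables in $R$. Apply lemma 10 with $B=\lceil\log n\rceil$, so that $J=O(\log^2n)$. The target $f=A\wedge g$ has at most $\sigma J^r\le n^{2/3+o(1)}$ terms, and $\sigma B^r\le n/2$.

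Let $h_0$ be the output of the truncated run with the constant 1 in place of $g$. That run is independent of $R$. Each set on which it evaluates the constant has size at most $n/2$, and so contains $R$ with probability at most $2^{-\sigma}$. Together with lemma 10(2), this shows that the real output is $h_0$ with probability $1-o(1)$.

By the same estimate and lemma 10(1), the expectation of $\Pr_D[f=0]$ is $o(1)$. So $\Pr_D[f=0]\le1/10$ with probability $1-o(1)$.

When both events hold, success requires
$$h_0(R)=0\qquad\text{and}\qquad\Pr_D[h_0=0]\le\tfrac12+\tfrac1{10}=\tfrac35.$$
But $R$ has distribution $D$ and is independent of $h_0$. So these two conditions hold together with probability at most $3/5$. The learner succeeds with probability at most $3/5+o(1)<2/3$. $\Box$

## 7 An Algorithm for Points with Few Zeros

We now show that distributions like $D_m$ cannot give a bound much larger than theorem 8. The exponent of the running time must not depend on $d$, since in time $n^{O(d)}$ one can memorize the support. The algorithm uses Clarkson's random sampling idea [C95].

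Let $f$ have $t$ terms. For a positive $Q$ define
$$\kappa(Q)=\{x\in V: f(Q\cup\{x\})=0\}.$$
This is the intersection of the terms that are true at $Q$, and it can only grow as $Q$ grows. A negative example is *open* at $Q$ if it is disjoint from $\kappa(Q)$. A *step* takes an open negative example and adds a uniformly random element of it to $Q$. The set $Q$ remains positive after a step.

Put $\Lambda=nt/\epsilon$, $s=\lceil\sqrt{\log\Lambda}\rceil$ and $M=\lceil\Lambda^2\rceil$. We may assume that $\Lambda$ is large.

> **Few-Zeros-Algorithm**
>
> 1. Draw $M$ examples.
> 2. For each positive example $Q$ in parallel, find $\kappa(Q)$. Then repeat the following phase while the set $U$ of open negative examples is not empty.
>    - 2.1. Draw a pool of $2^ss^4$ independent uniform members of $U$. Let $Y$ be their union.
>    - 2.2. In one round, query $Q\cup S\cup\{x\}$ for all $S\subseteq Y$ with $|S|\le s$ and all $x\in V$.
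>    - 2.3. Make steps with members of the pool until $s$ steps have been made or no member is open.
> 3. Regard the final sets $\kappa(Q)$ as terms. Cover the positive examples greedily by these terms, and output the disjunction of the chosen terms.

Figure 1: *Learning monotone DNF from points with few zeros.*

**Theorem 13.** There is an absolute constant $C_0$ such that, for every constant $d$, monotone DNF of size $t$ is learnable to error $\epsilon$ in time $O(\Lambda^{C_0})$ with $O(d\sqrt{\log\Lambda})$ rounds, under every distribution on points with at most $d$ zeros.

**Proof.** Line 2.2 determines $\kappa$ for every set that can be reached in line 2.3, so a phase takes one round. For each positive example it uses at most $n(d2^ss^4+1)^s=n\Lambda^{1+o(1)}$ queries.

Fix a positive example. A negative example meets every term, so a step makes any given true term false with probability at least $1/d$. Some term always stays true. Hence the probability that $u$ steps are made is at most $t(1-1/d)^u$. This is at most $1/(100M)$ for some $u=O(d\log\Lambda)$.

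Next fix a phase. Suppose $|S|\le s$, the set $Q\cup S$ is positive, and more than $2^{-s}|U|$ members of $U$ are open at $Q\cup S$. The pool misses all of them with probability at most $\exp(-s^4)$. There are at most $(n+1)^s=\exp(O(s^3))$ such sets $S\subseteq V$. So, except with probability $\Lambda^{-\omega(1)}$, the phase either makes $s$ steps or divides $|U|$ by at least $2^s$.

It follows that with probability at least $0.98$ all the loops end within
$$u/s+(\log M)/s+1=O(d\sqrt{\log\Lambda})$$
phases. We stop the algorithm if they do not.

Each final term $\kappa(Q)$ is false on all the negative examples. It is also contained in a term $T$ of $f$ that is true at the positive example from which $Q$ started. Taking one final term for each $T$ that occurs gives a cover of all positive examples by at most $t$ terms. So the greedy cover has at most $t(1+\ln M)$ terms and is consistent with the sample. By Occam's razor [BEHW87], its error is at most $\epsilon$ except with probability $o(1)$. $\Box$

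For $t=n$ and $\epsilon=1/n$ this gives $O(\sqrt{\log n})$ rounds in a fixed polynomial time. So for distributions on points with a constant number of zeros, the bound of theorem 8 at $\epsilon=1/n$ is tight up to a factor $O(\sqrt{\log\log n})$.
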